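\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\Ent{\mathsf{H}}
\def\tr{\operatorname{tr}}
\def\bH{\mathbf{H}}
\def\bF{\mathbf{F}}
\def\bE{\mathbf{E}}
\def\bG{\mathbf{G}}
\def\bX{\mathbf{X}}
\def\bI{\mathbf{I}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bh{\mathbf{h}}
\def\be{\mathbf{e}}
\def\bff{\mathbf{f}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bc{\mathbf{c}}

\begin{document}
\title{Minimum High-Resolution Feedback Rates for Multi-Antenna Beamforming over Stationary Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temporal correlation reduces the channel state information (CSI) that a multi-antenna transmitter must obtain by feedback. This paper finds the exact size of the reduction at high resolution. The fading is stationary, Gaussian and i.i.d.\ across antennas. Its Doppler spectral density is arbitrary and is positive on a fraction $\rho$ of the frequencies. Receivers have perfect CSI and use error-free variable-length feedback. For $L$ transmit and $N<L$ receive antennas, unitary precoding with throughput loss $\varepsilon\to0$ requires $(N\min\{L-N,L\rho\}+o(1))\log_2(1/\varepsilon)$ feedback bits per slot. A causal protocol attains this rate, and no event-driven, predictive or noncausal protocol does better. Next, consider a downlink in which $2\le K\le L$ single-antenna users each report on their own channel. Full multiplexing gain at power $P\to\infty$ is shown to require at least $((K-1)\min\{1,L\rho/(L-1)\}-o(1))\log_2P$ bits per slot from every user, whatever the coding scheme. For $K=L$ the bound is tight for every spectrum. For spectra that occupy an interval, such as Clarke's, feedback with finite look-ahead lets any one user attain it for every $K$, and both users for $K=2$. Spare transmit antennas can therefore lower the required feedback rate, which they cannot do for independent fading.
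\end{abstract}

\section{Introduction}
Transmit beamforming relies on feedback of the channel direction, or \emph{channel shape}, and this feedback can be compressed when the channel is correlated in time. Huang, Lau and Kim \cite{HLK} pointed out that the least feedback cost for a given throughput was unknown. They derived threshold-type on/off controllers for a Markov channel model, simulated them on Clarke's model, and named spatial multiplexing and multiuser transmission as open directions. In this paper, we remove the restrictions to Markov channels and to on/off control, and determine the leading term of the least feedback rate at high resolution. The answer depends on the Doppler spectrum only through the measure of the set where it is positive. The same analysis yields feedback laws for the multiuser downlink.

\subsection{Prior Works}
For independent fading, a throughput loss $\varepsilon$ costs about $(L-1)\log_2(1/\varepsilon)$ bits per slot for beamforming \cite{LHS,MSEA}, and $N(L-N)\log_2(1/\varepsilon)$ bits for $N$ streams \cite{DLR}. Correlation has been exploited by Markov compression \cite{HHA}, differential quantization \cite{EH}, interpolation \cite{CMH}, optimized feedback intervals \cite{MS} and feedback control \cite{HLK}. These works analyze particular classes of protocols.

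Geiger and Koch \cite{GK} showed that the rate--distortion dimension of a stationary Gaussian vector process is the average rank of its spectral density. This gives the cost of describing the whole channel. The shape is a nonlinear, many-to-one function of the channel, so their result bounds its cost only from above. A related dimension count was made by Morgenshtern \emph{et al.} \cite{Morg} for noncoherent capacity under finite-rank block fading. There the block length stays fixed as the resolution grows. For stationary fading, the bounds must instead hold uniformly in the block length.

For the downlink with $L$ users, Jindal \cite{Jindal} showed that $(L-1)\log_2P$ bits per user preserve the multiplexing gain of zero forcing. The accuracy that transmit CSI must have was studied in \cite{CJS}, and the fraction of slots in which it is needed in \cite{TJS}. Davoodi and Jafar \cite{DJ} proved a converse for all coding schemes, assuming a bound on the joint density of the channel given the transmit CSI. Such a bound is not available for arbitrary feedback encoders and band-limited fading.

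\subsection{Contributions and Organization}
We consider spatially i.i.d.\ stationary Rayleigh fading, perfect receiver CSI, and error-free feedback of CSI. Let $\rho$ be the fraction of frequencies at which the Doppler spectrum is positive, and define
\begin{equation}\label{Eq:Theta}
\theta_{L,N}:=\min\Big\{1,\frac{L\rho}{L-N}\Big\},\qquad \theta_L:=\theta_{L,1}.
\end{equation}
All results concern \emph{pre-logs}, that is, coefficients of $\log(1/\varepsilon)$ or $\log P$.

First, the minimum feedback pre-log for $N$-stream unitary precoding is $N(L-N)\theta_{L,N}$. The link behaves as if a fraction $\theta_{L,N}$ of the slots had independent shapes. For $\rho<1$ this fraction is strictly larger than the Nyquist density $\rho$ of the channel.

Second, full multiplexing gain for $K\le L$ users requires a pre-log of at least $(K-1)\theta_L$ from each user, while $(K-1)\theta_K$ suffices. This determines the exact form of Jindal's law, the case $K=L$, for every Doppler spectrum.

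Third, if the spectrum occupies an interval, the least pre-log of a given user is exactly $(K-1)\theta_L$ for every $K\le L$. For two users, both attain it together. The scheme feeds back slowly varying null vectors of the channel and uses finite look-ahead. For $3\le K<L$ and $\theta_L<1$, we do not determine the least pre-log that all users can attain together.

The converses rest on a determinant inequality. It uses plurisubharmonicity to replace the random shapes by one periodic sequence. Several ingredients are adapted from earlier work. Certifying a generic rank at a channel with prescribed zeros is in the spirit of \cite{Morg}, and the periodic decomposition of the spectrum is that of multicoset sampling \cite{FB}. Comparing codewords that look alike at one receiver is the idea of \cite{DJ}. The null vectors are a stationary analogue of minimal polynomial bases \cite{Forney}.

Sections~\ref{Sec:Sys} and \ref{Sec:Prob} give the model and the problems. Sections~\ref{Sec:SU} and \ref{Sec:MU} treat the single-user link and the downlink. Section~\ref{Sec:Num} evaluates the formulas, and Section~\ref{Sec:Con} concludes. Proofs are in the Appendix.

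{\bf Notation}: Logarithms are natural and rates are in nats; pre-logs do not depend on the base. $\Ent$ and $I$ denote entropy and mutual information. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. $\Pi(\bX)$ is the orthogonal projection onto the orthogonal complement of the column span of $\bX$. For spans of equal dimension, $d(\bX,\bF):=\|\Pi(\bX)-\Pi(\bF)\|$ is the sine of the largest principal angle. A superscript $n$ collects slots $1,\dots,n$. The constant $C$ may change between lines but never depends on $n$, the resolution or the protocol.

\section{System Model}\label{Sec:Sys}
The transmitter has $L$ antennas, and the channel is constant within each slot.

\begin{assumption}\label{AS:Fade}
The channel coefficients are independent copies of a stationary, circularly symmetric complex Gaussian process with unit variance and autocorrelation $\int_0^1e^{2\pi i\omega t}S(\omega)\,d\omega$. Frequencies are taken modulo one, and $\rho\in(0,1]$ is the measure of $\{S>0\}$.
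\end{assumption}

Clarke's model with Doppler frequency $f_D$ and slot length $T_c$ has $\rho=\min\{1,2f_DT_c\}$. Independent fading and first-order Gauss--Markov fading have $\rho=1$.

\begin{assumption}\label{AS:Fb}
In slot $t$, a receiver sends a binary string $m_t$ without error or delay. The string may be empty, and its length $|m_t|$ is revealed for free. It depends on that receiver's channel process and on shared randomness $\Theta$, which is independent of the channels, data and noise.
\end{assumption}

The protocol is \emph{causal} if $m_t$ depends only on the channel up to slot $t$. Empty strings model a feedback link that is switched off, so event-driven feedback is included. The feedback rate is $B:=\limsup_n\frac{\log2}{n}\sum_{t\le n}\E|m_t|$. A nonnegative integer with mean $x$ has entropy at most $\log(1+x)+1$. By concavity,
\begin{equation}\label{Eq:Bits}
\limsup_n\tfrac1n\Ent(m^n)\le B+\log(1+2B)+1.
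\end{equation}

In the \emph{single-user link}, the receiver has $N<L$ antennas and the channel is $\bH_t\in\C^{L\times N}$. From $(m^t,\Theta)$ the transmitter selects a precoder $\bF_t\in\C^{L\times N}$ with orthonormal columns. At a fixed SNR $P>0$ per stream, the throughput loss in slot $t$ is
\begin{equation}\label{Eq:Loss}
\lambda_t:=\log\det(\bI+P\bH_t^\dagger\bH_t)-\log\det(\bI+P\bH_t^\dagger\bF_t\bF_t^\dagger\bH_t)\ge0.
\end{equation}
The case $N=1$ is transmit beamforming.

In the \emph{multiuser downlink}, there are $2\le K\le L$ users with independent channels $\bh_{k,t}\in\C^L$. User $k$ receives $y_{k,t}=\bh_{k,t}^\dagger\bx_t+z_{k,t}$, with i.i.d.\ $\mathcal{CN}(0,1)$ noise. The codeword $\bx^n$ is any function of independent uniform messages $W_1,\dots,W_K$, the feedback sent in the $n$ slots, and $\Theta$. It satisfies $\frac1n\sum_t\E\|\bx_t\|^2\le P$. Each decoder knows its own output, all channels, all feedback, and $\Theta$.

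Assumptions~\ref{AS:Fade} and \ref{AS:Fb} hold throughout.

\section{Problem Formulation}\label{Sec:Prob}
For the single-user link, let $\bar\lambda:=\limsup_n\frac1n\sum_{t\le n}\E\lambda_t$ and
\[
B^\star(\varepsilon):=\inf\{B:\bar\lambda\le\varepsilon\},
\]
where the infimum is over all protocols. Let $R_0:=\E\log\det(\bI+P\bH_t^\dagger\bH_t)$. With a price $\alpha$ per unit of feedback rate, the maximum net throughput is $J^\star(\alpha):=\sup(R_0-\bar\lambda-\alpha B)$.

For the downlink, a scheme provides for each $P$ a sequence of codes with vanishing error probability, data rates $R_k(P)$ and feedback rates $B_k(P)$. A vector $(b_1,\dots,b_K)$ is \emph{feasible} if some scheme satisfies, for all $k$,
\[
\liminf_{P\to\infty}\frac{R_k(P)}{\log P}\ge1,\qquad \limsup_{P\to\infty}\frac{B_k(P)}{\log P}\le b_k .
\]
The first condition is full multiplexing gain.

Both problems lead to the question of how much information is needed to find a subspace that is nearly orthogonal to the channel. For a subspace with orthonormal basis $\bE$, define its \emph{leakage} into $\bH$ as
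\[
\ell(\bE,\bH):=\|\bE^\dagger(\bI-\Pi(\bH))\|.
\]

\section{Minimum Feedback Rate: Single-User Link}\label{Sec:SU}
This section first records two quantization bounds. It then derives the information needed for small leakage, and combines the two.

\subsection{Channel Quantization}
Both parts of the next lemma are known in essence \cite{DLR,GK}.

\begin{lemma}\label{Lem:Quant}\
\begin{enumerate}
\item For $N\le M\le L$ and $0<\Delta<1$, the $N$-dimensional subspaces of $\C^M$ have a $\Delta$-net in the metric $d$ with at most $C\Delta^{-2N(M-N)}$ elements.
\item Let $u_t$ be a stationary complex process with a finite second moment, whose spectral measure is carried by a set of Lebesgue measure $\nu$. Round its real and imaginary parts to multiples of $\Delta$ to get $\hat u_t$. Then $\lim_n\frac1n\Ent(\hat u^n)\le(\nu+o(1))\log\Delta^{-2}$ as $\Delta\to0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}Appendix~\ref{App:Quant}.\end{IEEEproof}

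\subsection{Information Needed for Small Leakage}
We begin with periodic channels. For $J\subset\Z_q$, let $V_J$ be the span of the sequences $t\mapsto e^{2\pi ijt/q}$, $j\in J$.

\begin{lemma}\label{Lem:Witness}
Let $q$ be prime and $1\le m<q$. Let $J,A\subset\Z_q$ satisfy $|J|=m+1$ and $m\le|A|\le Lm/(L-N)$. There is a sequence of $L\times N$ matrices $\bX_t$ of rank $N$, with entries in $V_J$, such that for every $J'\subset\Z_q$ the map
\[
V_{J'}^L\ni\by\mapsto(\Pi(\bX_t)\by_t)_{t\in A}
\]
has rank at least $(L-N)|A|-L\max\{0,m-|J'|\}$.
\end{lemma}
\begin{IEEEproof}Appendix~\ref{App:Witness}.\end{IEEEproof}

The next lemma transfers this rank bound to the random channel. For $\mathcal A\subset\Z$, write $\mathcal A_n:=\mathcal A\cap\{1,\dots,n\}$. Let $\Sigma$ be the covariance matrix of one column of $\bH_t$, stacked over $t\in\mathcal A_n$. For a sequence $\bX$ of rank-$N$ matrices, set
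\[
\Pi_{\bX}:=\bigoplus_{t\in\mathcal A_n}\Pi(\bX_t),\qquad \Phi_\beta(\bX):=\log\det(\bI+\beta\,\Pi_{\bX}\Sigma\,\Pi_{\bX}).
\]

\begin{lemma}\label{Lem:Det}
For every $\eta>0$ there are a prime $q$, a $q$-periodic set $\mathcal A$ of density $a\ge\theta_{L,N}-\eta$, and a constant $C$ such that
\[
\E\,\Phi_\beta(\bH)\ge n\big[((L-N)a-\eta)\log\beta-C\big]
\]
for all $\beta\ge1$ and all multiples $n$ of $q$.
\end{lemma}
\begin{IEEEproof}Appendix~\ref{App:Det}.\end{IEEEproof}

All converses in the paper follow from the next result.

\begin{proposition}\label{Prop:Info}
Let $1\le r\le L-N$. For every $\eta>0$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\delta<1$. Let $\bE_1,\dots,\bE_n$ be random $r$-dimensional subspaces with any joint law with $\bH^n$, and let $p:=\frac1n\sum_t\Pr(\ell(\bE_t,\bH_t)^2>\delta)$. Then
\[
\tfrac1nI(\bH^n;\bE^n)\ge(Nr\,\theta_{L,N}-\eta-2NLp)\log(1/\delta)-C.
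\]
\end{proposition}
\begin{IEEEproof}Appendix~\ref{App:Info}.\end{IEEEproof}

\subsection{Feedback Rate and Net Throughput}
\begin{theorem}\label{Theo:SU}
For every Doppler spectrum, every $1\le N<L$ and every fixed $P>0$,
\[
\lim_{\varepsilon\to0}\frac{B^\star(\varepsilon)}{\log(1/\varepsilon)}=N\min\{L-N,\,L\rho\}.
\]
The limit is the same if only causal protocols are allowed.
\end{theorem}
\begin{IEEEproof}Appendix~\ref{App:SU}.\end{IEEEproof}

The theorem has three consequences for feedback design.
\begin{enumerate}
\item A shape has $N(L-N)$ complex dimensions, and the channel has $\rho$ Nyquist samples per slot. The block-fading approximation therefore suggests the pre-log $N(L-N)\rho$. For $\rho<1$ no protocol attains it.
\item For $\rho\le1-N/L$, the pre-log $NL\rho$ equals that of the entire channel matrix \cite{GK}. Under slow band-limited fading, omitting the channel gain and phase saves nothing to first order.
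\item For Gauss--Markov fading, the pre-log is that of independent fading, however strong the correlation. Feedback control then affects only lower-order terms.
\end{enumerate}

\begin{corollary}\label{Cor:Net}
As $\alpha\to0$, $\;J^\star(\alpha)=R_0-(N\min\{L-N,L\rho\}+o(1))\,\alpha\log(1/\alpha)$.
\end{corollary}
\begin{IEEEproof}Appendix~\ref{App:SU}.\end{IEEEproof}

\section{Minimum Feedback Rate: Multiuser Downlink}\label{Sec:MU}
A general broadcast code need not use beams. The converse below shows that any code with full multiplexing gain nevertheless reveals $K-1$ directions of small leakage into each user's channel.

\subsection{Arbitrary Doppler Spectrum}
\begin{theorem}\label{Theo:MU}
Let $2\le K\le L$.
\begin{enumerate}
\item Every feasible vector satisfies $b_k\ge(K-1)\theta_L$ for all $k$.
\item The vector with all entries equal to $(K-1)\theta_K$ is feasible with causal feedback.
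\end{enumerate}
In particular, for $K=L$ a vector is feasible if and only if $b_k\ge\min\{L-1,L\rho\}$ for all $k$.
\end{theorem}
\begin{IEEEproof}Appendix~\ref{App:MU}.\end{IEEEproof}

The two bounds also coincide whenever $\rho\ge1-1/L$. Their ratio is always less than $K/(K-1)$.

\subsection{Interval Spectrum and Spare Antennas}
The scheme behind part 2) switches off $L-K$ antennas. These antennas can instead be used to make a null vector of the channel vary slowly. A vector process of bandwidth $\nu$ has $L\nu$ free parameters per slot. Its inner product with the channel has bandwidth $\rho+\nu$. One may thus hope to cancel the inner product once $\nu>\rho/(L-1)$. The next lemma confirms this for a whole basis of null vectors.

\begin{lemma}\label{Lem:Null}
Let $N=1$, and let $\{S>0\}$ be an interval of length $\rho<1-1/L$, up to a null set. For every $\nu\in(\rho/(L-1),1)$ there are $\C^L$-valued processes $\be^1_t,\dots,\be^{L-1}_t$, jointly stationary with $\bh_t$, with these properties. They have finite second moments and spectra in an interval of length $\nu$. Almost surely they form a basis of $\bh_t^\perp$ in every slot.
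\end{lemma}
\begin{IEEEproof}Appendix~\ref{App:Null}.\end{IEEEproof}

\begin{theorem}\label{Theo:Spare}
Let $\{S>0\}$ be an interval, up to a null set, and let $2\le K\le L$.
\begin{enumerate}
\item The vector with $b_1=(K-1)\theta_L$ and $b_k=(L-1)\theta_L$ for $k\ge2$ is feasible. Hence the least feasible pre-log of a given user is exactly $(K-1)\theta_L$.
\item For $K=2$, a vector is feasible if and only if $b_1,b_2\ge\min\{1,L\rho/(L-1)\}$.
\end{enumerate}
The schemes use feedback with a finite look-ahead that may depend on $P$.
\end{theorem}
\begin{IEEEproof}Appendix~\ref{App:Spare}.\end{IEEEproof}

For two users and $\rho\le1/2$, the minimum pre-log falls from $2\rho$ at $L=2$ towards $\rho$ as $L$ grows. For $\rho=1$ it equals one for every $L$.

\section{Numerical Examples}\label{Sec:Num}
The table evaluates the exact pre-logs for Clarke's model at the Doppler frequencies used in \cite{HLK}. A single-user entry is the asymptotic number of extra bits per slot needed to halve the loss. A downlink entry is the asymptotic number of extra bits per slot and user needed when the power doubles.

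\begin{center}
\begin{tabular}{l|ccc}
System & $\rho=1$ & $f_DT_c=0.1$ & $f_DT_c=0.01$\\\hline
Single user, $L=3$, $N=1$ & 2 & 0.6 & 0.06\\
Single user, $L=4$, $N=2$ & 4 & 1.6 & 0.16\\
Downlink, $L=K=4$ & 3 & 0.8 & 0.08\\
Downlink, $L=K=2$ & 1 & 0.4 & 0.04\\
Downlink, $L=5$, $K=2$ & 1 & 0.25 & 0.025
\end{tabular}
\end{center}

In the first row with $f_DT_c=0.1$, slot-by-slot quantization has pre-log $2$ and the block-fading approximation predicts $0.4$. The true minimum is $0.6$.

\section{Conclusion}\label{Sec:Con}
For spatially i.i.d.\ stationary Rayleigh fading, temporal correlation multiplies the minimum feedback pre-log by the factor \eqref{Eq:Theta}. This holds for beamforming, unitary precoding and the fully loaded downlink, for every Doppler spectrum. For interval spectra and feedback with look-ahead, it also holds for the two-user downlink and for any one user of a larger downlink.

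Three questions remain. For $3\le K<L$, the least pre-log that all users can attain together is only known to lie between $(K-1)\theta_L$ and $(K-1)\theta_K$. The gain from spare antennas is unknown for spectra with several bands. Finally, noisy receiver CSI, feedback of received signals, and terms beyond the pre-log are not covered here.

\appendix
\subsection{Proof of Lemma~\ref{Lem:Quant}}\label{App:Quant}
1) In a basis matrix of the subspace, choose $N$ rows whose determinant has the largest modulus. Change basis so that these rows form the identity. By Cramer's rule, the other $N(M-N)$ entries have modulus at most one. Round them to a grid of step $\Delta/L$. Every unit vector of the subspace is then within $\Delta$ of the new subspace. Counting row choices and grid points gives the bound.

2) Let $w_t$ be $\hat u_t$ plus an independent variable that is uniform on the square of side $\Delta$ centered at zero. Then $w^n$ has differential entropy $\Ent(\hat u^n)+n\log\Delta^2$, and $|w_t-u_t|^2\le2\Delta^2$. Let $\mathbf R_n$ be the second-moment matrix of $u^n$, and put $\bA=\mathbf R_n+\Delta^2\bI$. Comparison with the density $\mathcal{CN}(0,\bA)$ bounds the differential entropy by
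\[
\log\det(\pi\bA)+\E[(w^n)^\dagger\bA^{-1}w^n]\le\log\det(\pi\bA)+6n.
\]
Hence $\Ent(\hat u^n)\le\log\det(\bI+\Delta^{-2}\mathbf R_n)+Cn$. Let $S_u$ be the density of the absolutely continuous part of the spectral measure. Szeg\H{o}'s theorem \cite{Simon} states that $\frac1n\log\det(\bI+\Delta^{-2}\mathbf R_n)\to\int\log(1+\Delta^{-2}S_u)$. For $\Delta<1$, this integral is at most $\nu\log\Delta^{-2}+\int\log(1+S_u)$.

\subsection{Proof of Lemma~\ref{Lem:Witness}}\label{App:Witness}
We use Chebotar\"ev's theorem \cite{Tao}: for prime $q$, every square submatrix of $(e^{2\pi ijt/q})_{j,t\in\Z_q}$ is nonsingular.

Adding a frequency to $J'$ cannot lower the rank, and removing one lowers it by at most $L$. It therefore suffices to obtain rank $(L-N)|A|$ whenever $|J'|=m$. If all $\bX_t$ have rank $N$, duality shows that this holds exactly when the system
\begin{equation}\label{Eq:Dual}
\bv_t^T\bX_t=0\quad(t\in A),\qquad \sum_{t\in A}\bv_te^{2\pi ijt/q}=0\quad(j\in J')
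\end{equation}
in the unknowns $\bv_t\in\C^L$ has only the zero solution.

We exhibit one $\bX\in V_J^{L\times N}$ for which \eqref{Eq:Dual} has only the zero solution. Arrange $A$ on a cycle, and let $Z_1,\dots,Z_L$ be consecutive runs of $m$ elements around it. Since $m\le|A|$ and $Lm\ge(L-N)|A|$, each $t\in A$ lies in at least $L-N$ of these sets. As $\dim V_J=m+1$, some nonzero $\xi_i\in V_J$ vanishes on $Z_i$. By Chebotar\"ev's theorem it has no other zero in $\Z_q$. Choose $\bc_1,\dots,\bc_L\in\C^N$, any $N$ of which are linearly independent. Let row $i$ of $\bX_t$ be $\xi_i(t)\bc_i^T$.

The first equation in \eqref{Eq:Dual} becomes $\sum_{i:\,t\notin Z_i}[\bv_t]_i\,\xi_i(t)\bc_i=0$. This sum has at most $N$ terms, so $[\bv_t]_i=0$ for $t\notin Z_i$. For each $i$, the second equation is then an $m\times m$ Fourier system on $Z_i$. Its only solution is zero.

Consequently, for each $J'$ of size $m$, the system has only the zero solution for all $\bX$ outside a proper algebraic subset of $V_J^{L\times N}$. The condition that all $\bX_t$ have rank $N$ also fails only on a proper algebraic subset, since it holds for a single tone times a constant matrix of rank $N$. Any $\bX$ outside these finitely many subsets proves the lemma.

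\subsection{Proof of Lemma~\ref{Lem:Det}}\label{App:Det}
\emph{Step 1: Choice of a periodic sequence.} For $0<c<1$ let $\mathcal S:=\{S\ge c\}$, with measure $\rho_c$. Then $\rho_c\to\rho$ as $c\to0$. For a prime $q$ and $\omega\in[0,1/q)$, define
\[
J(\omega):=\{j\in\Z_q:\omega+j/q\in\mathcal S\}.
\]
Write $\langle\cdot\rangle$ for the average over $\omega\in[0,1/q)$. Then $\langle|J(\omega)|\rangle=q\rho_c$. By Parseval's identity,
\begin{equation}\label{Eq:Riemann}
\big\langle(|J(\omega)|/q-\rho_c)^2\big\rangle=\sum_{k\ne0}|\widehat{1_{\mathcal S}}(kq)|^2\to0\qquad(q\to\infty).
\end{equation}
Put $m=\lceil q\rho_c\rceil-1$. Take $A\subset\Z_q$ of size $\min\{q,\lfloor Lm/(L-N)\rfloor\}$, and let $\mathcal A$ be its periodic extension. Choose $c$ small and then $q$ large. By \eqref{Eq:Riemann}, we can ensure that $m\ge1$,
\begin{equation}\label{Eq:Choice}
a=|A|/q\ge\theta_{L,N}-\eta,\qquad L\big\langle\max\{0,m-|J(\omega)|\}\big\rangle\le\eta q.
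\end{equation}
On a set of positive measure, $|J(\omega)|\ge m+1$. Hence some fixed $J$ of size $m+1$ is contained in $J(\omega)$ for all $\omega$ in a set $\Omega\subset[0,1/q)$ of positive measure. Let $\bX_t=\sum_{j\in J}\hat\bX_je^{2\pi ijt/q}$ be given by Lemma~\ref{Lem:Witness}, scaled so that $\sum_j\|\hat\bX_j\|_F^2\le c$.

\emph{Step 2: The channel has a Gaussian component with the shapes of $\bX$.} Let $g_t$ be a scalar, stationary, circularly symmetric Gaussian process with spectral density $1_\Omega$. Set $\bH^\circ_t:=g_t\bX_t$. For a finitely supported matrix sequence $\varphi_t$, let $\hat\varphi(\omega)=\sum_t\varphi_te^{2\pi i\omega t}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E\Big|\sum_t\tr(\varphi_t^T\bH^\circ_t)\Big|^2
&=\int_\Omega\Big|\sum_{j\in J}\tr\big(\hat\varphi(\omega+j/q)^T\hat\bX_j\big)\Big|^2d\omega\\
&\le c\int_{\mathcal S}\|\hat\varphi\|_F^2\,d\omega
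\le\E\Big|\sum_t\tr(\varphi_t^T\bH_t)\Big|^2.
\end{align*}
Here we used that the sets $\Omega+j/q$, $j\in J$, are disjoint subsets of $\mathcal S$. The covariance of $\bH^\circ$ is thus dominated by that of $\bH$. On slots $1,\dots,n$ we may therefore write $\bH=\bH^\circ+\bG$ in law, with $\bG$ circularly symmetric Gaussian and independent of $\bH^\circ$.

\emph{Step 3: Removal of $\bG$.} For a matrix sequence $\mathbf Y$, let $\mathbf M(\mathbf Y)$ be the block-diagonal map over $t\in\mathcal A_n$ that sends a vector to its exterior product with the $N$ columns of $\mathbf Y_t$. Its entries are polynomials in the entries of $\mathbf Y$. Moreover,
\[
\mathbf M^\dagger\mathbf M=\mathbf D\,\Pi_{\mathbf Y},\qquad \mathbf D:=\bigoplus_t\det(\mathbf Y_t^\dagger\mathbf Y_t)\,\bI_L.
\]
Define $\Psi(\mathbf Y):=\log\det(\bI+\beta\Sigma^{1/2}\mathbf M^\dagger\mathbf M\Sigma^{1/2})$. By the Cauchy--Binet formula, $e^\Psi$ is the sum of the squared moduli of all minors of $\sqrt\beta\,\mathbf M\Sigma^{1/2}$, including the empty one. These minors are holomorphic in $\mathbf Y$. Hence $z\mapsto\Psi(\bH^\circ+z\bG)$ is subharmonic on $\C$. Its mean over $|z|=1$ is at least its value at zero. Circular symmetry of $\bG$ now gives
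\begin{equation}\label{Eq:Psh}
\E\,\Psi(\bH)\ge\E\,\Psi(\bH^\circ).
\end{equation}
We also have $\Psi(\mathbf Y)=\log\det(\bI+\beta\mathbf D^{1/2}\Pi_{\mathbf Y}\Sigma\Pi_{\mathbf Y}\mathbf D^{1/2})$. Expanding this determinant in principal minors, which are nonnegative, shows that
\[
|\Psi(\mathbf Y)-\Phi_\beta(\mathbf Y)|\le L\sum_{t\in\mathcal A_n}|\log\det(\mathbf Y_t^\dagger\mathbf Y_t)|.
\]
The right side has mean at most $Cn$ for both $\mathbf Y=\bH$ and $\mathbf Y=\bH^\circ$. Since $g_t\ne0$ almost surely, $\Phi_\beta(\bH^\circ)=\Phi_\beta(\bX)$. Thus \eqref{Eq:Psh} yields
\begin{equation}\label{Eq:Transfer}
\E\,\Phi_\beta(\bH)\ge\Phi_\beta(\bX)-Cn.
\end{equation}

\emph{Step 4: The periodic determinant.} On $\ell^2(\Z;\C^L)$, let $Q$ be the projection onto sequences with spectrum in $\mathcal S$. Let $\tilde\Pi$ be multiplication by $1_{\mathcal A}(t)\Pi(\bX_t)$, and put $T=\tilde\Pi Q\tilde\Pi$. Let $T_n$ be the compression of $T$ to slots $1,\dots,n$. Since $S\ge c1_{\mathcal S}$,
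\[
\Phi_\beta(\bX)\ge\log\det(\bI+\beta cT_n)\ge\sum_{t=1}^n\tr[\log(\bI+\beta cT)]_{t,t}.
\]
The second inequality is Jensen's inequality for the spectral measure of $T$ at each eigenvector of $T_n$.

Write a sequence as $\int_0^{1/q}e^{2\pi i\omega t}\by^\omega_t\,d\omega$, with each $\by^\omega$ of period $q$. Then $T$ acts on $\by^\omega$ as the matrix $T_\omega=\tilde\Pi Q_\omega\tilde\Pi$, where $Q_\omega$ projects onto $V_{J(\omega)}^L$. For $n$ a multiple of $q$, the last sum equals
\[
\frac nq\big\langle\tr\log(\bI+\beta cT_\omega)\big\rangle.
\]
Only finitely many matrices $T_\omega$ occur, so their nonzero eigenvalues are bounded away from zero. The expression is therefore at least $\frac nq\langle\operatorname{rank}T_\omega\rangle\log\beta-Cn$. By Lemma~\ref{Lem:Witness} and \eqref{Eq:Choice}, $\langle\operatorname{rank}T_\omega\rangle\ge q((L-N)a-\eta)$. Together with \eqref{Eq:Transfer}, this proves the lemma.

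\subsection{Proof of Proposition~\ref{Prop:Info}}\label{App:Info}
Apply Lemma~\ref{Lem:Det} with a parameter $\eta'$, and put $\beta=1/\delta$. Assume first that $q$ divides $n$. Below, $\bH$ and $\bF$ denote sequences over $\mathcal A_n$.

\emph{Step 1: Completing $\bE_t$ to a shape estimate.} For $t\in\mathcal A_n$, take a $\sqrt\delta$-net of the $N$-dimensional subspaces of $\bE_t^\perp$, chosen as a function of $\bE_t$. Let $\bF_t$ be its element closest to $\bH_t$. If $\ell(\bE_t,\bH_t)\le\sqrt\delta$, projecting the span of $\bH_t$ onto $\bE_t^\perp$ gives an $N$-dimensional subspace within distance $\sqrt\delta$ of it. In that case $d(\bH_t,\bF_t)\le2\sqrt\delta$. By Lemma~\ref{Lem:Quant},
\begin{equation}\label{Eq:Genie}
I(\bH^n;\bE^n)\ge I(\bH;\bF)-naN(L-N-r)\log\beta-Cn.
\end{equation}

\emph{Step 2: A conditional copy.} Let $\bH'$ be a conditionally independent copy of $\bH$ given $\bF$. Then $I(\bH;\bF)\ge I(\bH;\bH')$. Put $\kappa:=N(L-N)\log(1+\beta)$ and
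\[
\psi(\bH,\bH'):=\sum_{t\in\mathcal A_n}\min\{\beta\|\Pi(\bH_t)\bH'_t\|_F^2,\ \kappa\}.
\]
If both $\bH_t$ and $\bH_t'$ are within $2\sqrt\delta$ of $\bF_t$, the summand is at most $16\|\bH'_t\|_F^2$. Hence $\E\psi(\bH,\bH')\le16LNn+2\kappa pn$. Let $\bH''$ be an independent copy of $\bH$. The Donsker--Varadhan inequality, applied conditionally on $\bH$, gives
\begin{equation}\label{Eq:DV}
I(\bH;\bH')\ge-\E\psi(\bH,\bH')-\E\log\E\big[e^{-\psi(\bH,\bH'')}\mid\bH\big].
\end{equation}

\emph{Step 3: The Gaussian integral.} Use $e^{-\min\{x,\kappa\}}\le e^{-x}+e^{-\kappa}$ and expand the product over $t$. The $N$ columns of $\bH''$ are independent with covariance $\Sigma$, so
\[
\E\big[e^{-\psi(\bH,\bH'')}\mid\bH\big]\le\sum_{\mathcal B\subset\mathcal A_n}e^{-\kappa|\mathcal A_n\setminus\mathcal B|}D_{\mathcal B}^{-N}.
\]
Here $D_{\mathcal B}$ is the principal minor of $\bI+\beta\Pi_{\bH}\Sigma\Pi_{\bH}$ on the slots in $\mathcal B$. Each diagonal block of this matrix has determinant $(1+\beta)^{L-N}$. By Fischer's inequality,
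\[
e^{\Phi_\beta(\bH)}\le D_{\mathcal B}\,(1+\beta)^{(L-N)|\mathcal A_n\setminus\mathcal B|}.
\]
The sum is thus at most $2^ne^{-N\Phi_\beta(\bH)}$. Combining this with \eqref{Eq:Genie}, \eqref{Eq:DV} and Lemma~\ref{Lem:Det},
\[
\tfrac1nI(\bH^n;\bE^n)\ge(Nra-N\eta'-2NLp)\log\beta-C.
\]
For general $n$, discard the last $n-q\lfloor n/q\rfloor$ slots. Since $a\ge\theta_{L,N}-\eta'$, a small $\eta'$ and a large $n_0$ give the claim.

\subsection{Proofs of Theorem~\ref{Theo:SU} and Corollary~\ref{Cor:Net}}\label{App:SU}
\emph{Achievability.} Concavity of $\log\det$ gives $\lambda_t\le P\|\Pi(\bF_t)\bH_t\|_F^2$. Consider two causal protocols.

The first sends the index of the closest element of a $\Delta$-net. By Lemma~\ref{Lem:Quant}, its rate is at most $N(L-N)\log\Delta^{-2}+C$.

The second rounds the entries of $\bH_t$ with step $\Delta$. It encodes the result by a prefix code for its conditional law given the earlier rounded matrices. The precoder spans any $N$-dimensional space that contains the rounded columns. The code costs at most one bit per slot above the conditional entropy. By Lemma~\ref{Lem:Quant}, the rate is at most $(NL\rho+o(1))\log\Delta^{-2}$.

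Both protocols satisfy
\begin{equation}\label{Eq:Residual}
\|\Pi(\bF_t)\bH_t\|_F^2\le C\Delta^2(1+\|\bH_t\|_F^2).
\end{equation}
Take $\Delta^2$ to be a small constant multiple of $\varepsilon$, and use the cheaper protocol.

\emph{Converse.} Let $\bE_t$ be the orthogonal complement of $\bF_t$. Let $s_t>0$ be the least eigenvalue of $\bH_t^\dagger\bH_t$. We have $\lambda_t=-\log\det(\bI-\bB)\ge\tr\bB$, where
\[
\bB=(\bI+P\bH_t^\dagger\bH_t)^{-1/2}\,P\bH_t^\dagger\Pi(\bF_t)\bH_t\,(\bI+P\bH_t^\dagger\bH_t)^{-1/2}.
\]
Therefore
\[
\lambda_t\ge\tr\big[\Pi(\bF_t)\,P\bH_t(\bI+P\bH_t^\dagger\bH_t)^{-1}\bH_t^\dagger\big]\ge\frac{Ps_t}{1+Ps_t}\,\ell(\bE_t,\bH_t)^2.
\]
Suppose that $\bar\lambda\le\varepsilon$. Fix $\eta>0$ and set $\delta=2\varepsilon/\eta^2$. For large $n$, Markov's inequality gives
\[
p\le\eta+\Pr\big(Ps_1/(1+Ps_1)<\eta\big).
\]
This bound does not depend on $\varepsilon$ and vanishes as $\eta\to0$. Since $\Theta$ is independent of the channel, $I(\bH^n;\bE^n)\le\Ent(m^n)$. Apply Proposition~\ref{Prop:Info} with $r=L-N$, together with \eqref{Eq:Bits}. Let $n\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$. The resulting lower bound is $N(L-N)\theta_{L,N}$, as claimed.

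\emph{The corollary.} The choice $\varepsilon=\alpha$ attains the stated net throughput. Conversely, let $\varepsilon=\alpha\log^2(1/\alpha)$. A protocol with $\bar\lambda>\varepsilon$ loses more than the stated amount for small $\alpha$. Any other protocol pays at least $\alpha B^\star(\varepsilon)$, and $\log(1/\varepsilon)\sim\log(1/\alpha)$.

\subsection{Proof of Theorem~\ref{Theo:MU}}\label{App:MU}
In this proof, constants do not depend on $P$.

\emph{Achievability.} Use only $K$ antennas. Each user runs the cheaper protocol of Appendix~\ref{App:SU} with $\Delta^2=1/P$, which has pre-log $\min\{K-1,K\rho\}$. This gives the transmitter a vector $\bff_k$ for user $k$. Let $\bv_j$ be a unit vector orthogonal to all $\bff_k$ with $k\ne j$, chosen as a function of those vectors. Send independent Gaussian codewords along the $\bv_j$, each with power $P/K$.

By \eqref{Eq:Residual}, the interference power at user $k$ is at most $C(1+\|\bh_k\|^2)$. The beam $\bv_k$ is independent of $\bh_k$, so $\bh_k^\dagger\bv_k\sim\mathcal{CN}(0,1)$. The channel has a spectral density and is therefore mixing. Treating interference as noise thus achieves $\E\log(1+\mathrm{SINR}_k)\ge\log P-C$.

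\emph{Converse.} By symmetry, consider user 1. Suppose that $R_k\ge(1-\epsilon)\log P$ for all $k$, where $\epsilon\to0$ as $P\to\infty$. For each $P$, take $n$ large enough that the terms from Fano's inequality are at most $n$. Write $X=\bx^n$, $Y_k=y_k^n$ and $\bar Y=(Y_2,\dots,Y_K)$. Let $\mathcal G$ collect all channels in the block, all feedback, and $\Theta$. Put $\mathcal T:=(\mathcal G,W_1,Y_1)$.

\emph{Step 1: Two information bounds.} The power constraint gives
\[
I(X;Y_1\mid\mathcal G)\le\sum_t\E\log\big(1+\|\bh_{1,t}\|^2\,\E[\|\bx_t\|^2\mid\mathcal G]\big)\le n(\log P+C).
\]
Fano's inequality gives $I(W_1;Y_1\mid\mathcal G)\ge nR_1-n$. Subtracting,
\begin{equation}\label{Eq:Small}
I(X;Y_1\mid\mathcal G,W_1)\le n(\epsilon\log P+C).
\end{equation}
For the other users, Fano's inequality and the chain rule give
\[
n\sum_{k\ge2}R_k\le I(X;Y_1\mid\mathcal G,W_1)+I(X;\bar Y\mid\mathcal T)+n.
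\]
Hence
\begin{equation}\label{Eq:Large}
I(X;\bar Y\mid\mathcal T)\ge n\big[(K-1-K\epsilon)\log P-C\big].
\end{equation}

\emph{Step 2: Codeword differences.} Given $\mathcal T$, draw $X^0,\dots,X^{K-1}$ independently from the conditional law of $X$. Set $\be_t^j:=\bx_t^j-\bx_t^0$ for $1\le j\le K-1$. Each $y_{1,t}-\bh_{1,t}^\dagger\bx_t^j$ has law $\mathcal{CN}(0,1)$. Thus
\begin{equation}\label{Eq:Moments}
\E|\bh_{1,t}^\dagger\be_t^j|^2\le4,\qquad\frac1n\sum_t\E\|\be_t^j\|^2\le4P.
\end{equation}
Let $\bE_t$ be a $(K-1)$-dimensional space that contains these differences, chosen as a function of them.

Let $\mathcal V$ collect all feedback, $\Theta$ and $W_1$. Let $m_1^n$ be the feedback of user 1. The rest of $\mathcal V$ is independent of $\bh_1^n$, so $I(\bh_1^n;\mathcal V)\le\Ent(m_1^n)$. Given $\mathcal V$, the codeword is independent of the channels. Given $\mathcal T$, the copies are independent. It follows that
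\[
I(\mathcal T;X^0,\dots,X^{K-1}\mid\mathcal V)\le K\,I(\mathcal T;X\mid\mathcal V)=K\,I(X;Y_1\mid\mathcal G,W_1).
\]
With \eqref{Eq:Small}, this yields
\begin{equation}\label{Eq:Upper}
I(\bh_1^n;\bE^n)\le\Ent(m_1^n)+Kn(\epsilon\log P+C).
\end{equation}

\emph{Step 3: The differences are well conditioned.} Fix $0<\gamma<1/(2K+1)$ and an index $j$. Let $D_t^j$ be the distance from $\be_t^j$ to the span of $\be_t^1,\dots,\be_t^{j-1}$. Define $p_j:=\frac1n\sum_t\Pr((D_t^j)^2\le P^{1-\gamma})$.

Let $\bG_t=[\bh_{2,t},\dots,\bh_{K,t}]$, and form $\bar\by_t^j=\bG_t^\dagger\bx_t^j+\mathbf z_t$ with fresh noise. The left side of \eqref{Eq:Large} equals $I(X^j;\bar Y^j\mid\mathcal T,X^0,\dots,X^{j-1})$. As a function of the conditioning variables, choose an orthonormal basis of $\C^{K-1}$ whose last vector is orthogonal to $\bG_t^\dagger\be_t^i$ for all $i<j$. This is possible because $j-1\le K-2$.

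Put $\Lambda_t=\|\bG_t\|+\|\mathbf z_t\|$. In the chosen basis, each coordinate of $\bar\by_t^j-\bG_t^\dagger\bx_t^0$ has modulus at most $\Lambda_t\max\{1,\|\be_t^j\|\}$. The last coordinate has modulus at most $\Lambda_t\max\{1,D_t^j\}$.

Consider the densities $f_s(w)=(\pi s)^{-1}(1+|w|^2/s)^{-2}$ on $\C$. Bound the conditional differential entropy by the cross entropy with a product density. Use $(f_P+f_{P^{1-\gamma}})/2$ for each last coordinate and $f_P$ for the others. For every coordinate, the negative log-density is at most
\[
\log(2\pi P)+2\log(1+\Lambda_t^2)+2\log(1+\|\be_t^j\|^2/P).
\]
For the last coordinate, the bound improves by $\gamma\log P$ when $(D_t^j)^2\le P^{1-\gamma}$. By \eqref{Eq:Moments} and Jensen's inequality, the mutual information is at most $n[(K-1-\gamma p_j)\log P+C]$. Comparison with \eqref{Eq:Large} gives
\[
p_j\le\frac{K\epsilon+C/\log P}{\gamma}\to0\qquad(P\to\infty).
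\]

\emph{Step 4: Leakage.} By Step 3, \eqref{Eq:Moments} and Markov's inequality, the conditions
\[
(D_t^j)^2>P^{1-\gamma},\qquad\|\be_t^j\|^2\le P^{1+\gamma},\qquad|\bh_{1,t}^\dagger\be_t^j|^2\le P^\gamma\|\bh_{1,t}\|^2
\]
hold for all $j$ with time-averaged probability tending to one. When they hold, the Gram matrix of the differences has determinant $\prod_j(D_t^j)^2\ge P^{(K-1)(1-\gamma)}$ and norm at most $KP^{1+\gamma}$. Its least eigenvalue is then at least $K^{-K}P^{1-2K\gamma}$. Consequently,
\[
\ell(\bE_t,\bh_{1,t})^2\le\delta:=K^{K+1}P^{-1+(2K+1)\gamma}.
\]
Apply Proposition~\ref{Prop:Info} with $N=1$ and $r=K-1$. With \eqref{Eq:Upper} and \eqref{Eq:Bits}, it gives
\[
\liminf_{P\to\infty}\frac{B_1(P)}{\log P}\ge\big((K-1)\theta_L-\eta\big)\big(1-(2K+1)\gamma\big).
\]
Letting $\eta,\gamma\to0$ proves part 1).

\subsection{Proof of Lemma~\ref{Lem:Null}}\label{App:Null}
Multiplying $\bh_t$ by a tone does not change $\bh_t^\perp$, so assume that the interval is $[0,\rho]$. Regard $S$ as a density on the real line, zero outside this interval. Extend the channel to the Gaussian entire function $\bh(z)$ with this spectral density. It is stationary and ergodic under real shifts. Put $\nu_0:=\rho/(L-1)$, so that $\theta_L=L\nu_0$.

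Call a random entire function $\be:\C\to\C^L$ a \emph{$\nu$-null process} if it has the following properties. It is jointly stationary with $\bh$ under real shifts and is not almost surely zero. It satisfies $\bh(t)^\dagger\be(t)=0$ for real $t$, and
\begin{equation}\label{Eq:Growth}
\E\|\be(z)\|^2\le C\max\{1,e^{-4\pi\nu\operatorname{Im}z}\}.
\end{equation}
We need three facts.

\emph{(a)} Conditioning on a shift-invariant event of positive probability preserves stationarity and \eqref{Eq:Growth}. It also preserves the law of $\bh$, because the probability of the event given $\bh$ is constant by ergodicity. Further, a stationary entire function that is almost surely not identically zero has isolated zeros. By Fubini's theorem, it is almost surely nonzero at each fixed real point.

\emph{(b)} The spectral measure $F$ of $\be$, summed over components, is supported in $[0,\nu]$. Indeed, $z\mapsto\be(z)$ is entire in mean square, so $\E\|\be(iy)\|^2=\int e^{-4\pi\omega y}dF(\omega)$. Now let $y\to\pm\infty$ in \eqref{Eq:Growth}.

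\emph{(c)} No $\nu'$-null process exists with $0<\nu'<\nu_0$. Otherwise, by (a), we may assume that $\be(0)\ne0$ almost surely. Round $\be(t)$, $t\in\Z$, with step $\Delta$, and let $\bE_t$ be a line containing the rounded vector $\hat\be_t$. Its leakage is at most $\sqrt L\Delta/\|\hat\be_t\|$. With $\delta=\Delta^2\log(1/\Delta)$, we get $p\to0$ as $\Delta\to0$. Proposition~\ref{Prop:Info}, fact (b) and Lemma~\ref{Lem:Quant} then give $L\nu_0=\theta_L\le L\nu'$, a contradiction.

Suppose that $0\le r\le L-2$, and that we have jointly stationary $\nu$-null processes $\be^1,\dots,\be^r$ that are almost surely linearly independent at $t=0$. We construct one more. Choose a rational $\zeta$ slightly larger than $\nu-\nu_0$, so that
\[
\nu-\nu_0<\zeta<\nu,\qquad\tau:=(L-1)(\nu-\nu_0)-r\zeta>0.
\]
Let $U$ be uniform on $\mathbb R/\Z$, and let $\bG$ be an independent standard complex Gaussian $r\times L$ matrix. Define the random lattice $\mathcal L:=(U+\Z)/\zeta$.

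\emph{Step 1: A periodic approximation.} Take $n$ with $\zeta n\in\Z$. Independently of $(U,\bG)$, let
\[
\bh^{(n)}(z)=\sum_{0\le k\le\rho n}\mathbf g_ke^{2\pi ikz/n},\qquad \mathbf g_k\sim\mathcal{CN}\Big(0,\ \bI\int_{k/n}^{(k+1)/n}S\Big),
\]
with independent $\mathbf g_k$. Consider the polynomials $\be(z)=\sum_{0\le k\le\nu n}\bc_ke^{2\pi ikz/n}$ that satisfy
\begin{equation}\label{Eq:Constraints}
\bh^{(n)}(t)^\dagger\be(t)=0\quad(t\in\mathbb R),\qquad\bG\be(t)=0\quad(t\in\mathcal L).
\end{equation}
There are $L(\lfloor\nu n\rfloor+1)$ unknowns and at most $\lfloor\rho n\rfloor+\lfloor\nu n\rfloor+1+r\zeta n$ linear equations. The solution space thus has dimension at least $\tau n$.

Given $(\bh^{(n)},U,\bG)$, draw $(\bc_k)$ as a complex Gaussian vector whose covariance is $1/n$ times the orthogonal projection onto this space. Call the result $\be^{(n)}$. A real shift by $s$ acts unitarily on the coefficients and replaces $U$ by $U-\zeta s$. The construction is therefore jointly stationary. By Parseval's identity, $\E\|\be^{(n)}(0)\|^2\ge\tau$. Moreover, $\be^{(n)}(z)$ is conditionally Gaussian with covariance at most $2\max\{1,e^{-4\pi\nu\operatorname{Im}z}\}\bI$.

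\emph{Step 2: Passage to the limit.} By the mean value inequality, the suprema of $\be^{(n)}$ and $\bh^{(n)}$ on each disc have second moments bounded uniformly in $n$. Montel's theorem shows that their laws are tight in the space of entire functions. Let $(\bh,\be,U,\bG)$ be a subsequential limit in law.

The covariances of $\bh^{(n)}$ converge, so $\bh$ has the required law. Stationarity, the constraints \eqref{Eq:Constraints}, and independence of $(U,\bG)$ from $\bh$ pass to the limit. Fatou's lemma gives \eqref{Eq:Growth}. Bounded fourth moments give $\E\|\be(0)\|^2\ge\tau$. Hence $\be$ is a $\nu$-null process.

\emph{Step 3: Linear independence.} Couple $(\be,U,\bG)$ and $(\be^1,\dots,\be^r)$ so that they are conditionally independent given $\bh$. This coupling is stationary. Suppose that $\be\wedge\be^1\wedge\dots\wedge\be^r$ vanishes identically almost surely.

The pair $(U,\bG)$ is independent of $(\be^1,\dots,\be^r)$. Thus $\bG[\be^1(t),\dots,\be^r(t)]$ is almost surely invertible at every $t\in\mathcal L$. At such a point, $\be(t)$ lies in the span of the $\be^j(t)$ and in the kernel of $\bG$. So $\be$ vanishes on $\mathcal L$, and
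\[
\tilde\be(z):=\frac{\be(z)}{1-e^{2\pi i(\zeta z-U)}}
\]
is entire. It is jointly stationary with $\bh$, orthogonal to $\bh$ on the real line, and not almost surely zero.

For $|\operatorname{Im}z|\ge1$, the squared modulus of the denominator is at least a constant times $\max\{1,e^{-4\pi\zeta\operatorname{Im}z}\}$. For $|\operatorname{Im}z|\le1$, apply the maximum principle on a rectangle whose vertical sides pass midway between points of $\mathcal L$. The denominator has modulus at least one on those sides. Hence $\tilde\be$ satisfies \eqref{Eq:Growth} with $\nu-\zeta<\nu_0$ in place of $\nu$. This contradicts (c).

The exterior product is therefore not identically zero with positive probability. Condition on this invariant event and set $\be^{r+1}=\be$. By (a), the $r+1$ processes are almost surely linearly independent at each fixed real point. Induction gives $L-1$ processes. Sampling them at the integers and using (b) proves the lemma.

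\subsection{Proof of Theorem~\ref{Theo:Spare}}\label{App:Spare}
The lower bounds are part 1) of Theorem~\ref{Theo:MU}. If $\rho\ge1-1/L$, then $\theta_L=\theta_K=1$, and part 2) of that theorem gives achievability. Assume that $\rho<1-1/L$, and fix $\nu\in(\rho/(L-1),1)$. Let $\bB_t$ be the $L\times(K-1)$ matrix formed from $K-1$ processes of Lemma~\ref{Lem:Null} for user 1. Let $\hat\bB_t$ be its rounding with step $P^{-1/2}$.

Divide time into blocks of length $n_1$. At the start of each block, user 1 draws $(\bB_t)$ from its conditional law given the channel in that block. It uses fresh randomness from $\Theta$ for this. It then sends $(\hat\bB_t)$ by a prefix code. By Lemma~\ref{Lem:Quant}, a sufficiently large $n_1=n_1(P)$ gives a feedback pre-log of at most $(K-1)L\nu$.

\emph{Part 1).} Users $k\ge2$ send vectors $\bff_k\in\C^L$ as in Appendix~\ref{App:SU}, with $\Delta^2=1/P$ and pre-log $(L-1)\theta_L$. Let $\bv_1$ be a unit vector orthogonal to $\bff_2,\dots,\bff_K$. For $j\ge2$, let $\bv_j=\hat\bB_t\bc_j$. Here $\bc_j\in\C^{K-1}$ is a unit solution of the $K-2$ equations $\bff_k^\dagger\hat\bB_t\bc_j=0$, $k\notin\{1,j\}$. Choose each $\bv_j$ without using the feedback of user $j$. Send independent Gaussian codewords along these beams with power $cP$. The beams have bounded second moments, so a small constant $c$ meets the power constraint.

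Since $\bh_{1,t}^\dagger\bB_t=0$, the interference power at user 1 is at most $C\|\bh_{1,t}\|^2$. By \eqref{Eq:Residual}, at user $k\ge2$ it is at most $C(1+\|\bh_{k,t}\|^2)(1+\|\bB_t\|^2)$. Given $\bv_j$, the gain $\bh_{j,t}^\dagger\bv_j$ has law $\mathcal{CN}(0,\|\bv_j\|^2)$. For $j\ge2$, the norm $\|\bv_j\|$ is at least the least singular value of $\bB_t$ minus $CP^{-1/2}$. That singular value is almost surely positive, and its law does not depend on $P$. Therefore, for every $\gamma>0$ and every user,
\[
\Pr(\mathrm{SINR}\ge P^{1-\gamma})\to1\qquad(P\to\infty).
\]
The beams in a block are a fixed function of the channels in that block and of i.i.d.\ randomness. The sequence of blocks is thus ergodic, and each user achieves $\E\log(1+\mathrm{SINR})\ge(1-o(1))\log P$. Letting $\nu$ decrease to $\rho/(L-1)$ sufficiently slowly with $P$ gives $b_1=(K-1)\theta_L$.

\emph{Part 2).} Each user sends one rounded null vector, which serves as the beam of the other user. The interference bound for user 1 and the signal bound for $j\ge2$ now apply to both users. Each has pre-log at most $L\nu$, and $L\nu$ decreases to $\theta_L$.

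\end{document}
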